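\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prp}{Proposition}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iid}{\stackrel{\rm iid}{\sim}}

\begin{document}

\title{A Short Proof of the Optimality of the CUSUM Sign Test\\ for Sparse Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arias-Castro and Wang showed that their CUSUM sign test, which uses nothing about the null
distribution except its symmetry, attains the detection boundary for generalized Gaussian
mixtures. We give a short and elementary proof of this result and of the general power criterion
behind it. The test statistic is bounded below by a difference of square roots of two binomial
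counts whenever that difference is positive, and the square root of any binomial count lies
within $L^2$-distance 1 of the square root of its mean. This removes the asymptotic analysis of
a ratio with a random denominator. No limit theorem is used, and both error probabilities are
bounded explicitly at every sample size.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a small fraction of a real-valued sample may have been shifted to the right. The
task is to decide between
\begin{align}
H_0^n:\quad & X_1,\dots,X_n \iid F, \label{h0}\\
H_1^n:\quad & X_1,\dots,X_n \iid (1-\eps_n)F+\eps_n G(\cdot-\mu_n), \label{h1}
\end{align}
where $0<\eps_n\le 1$ and $\mu_n>0$. We work under the assumption of \citet{AW}:
\begin{itemize}
\item[(A1)] The distribution functions $F$ and $G$ are continuous, $F(x)+F(-x)=1$ for every
$x$, and $G(0)=1/2$.
\end{itemize}
A sequence of tests is called \emph{asymptotically powerful} when both of its error
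probabilities tend to zero as $n\to\infty$. The laws of the test statistic under \eqref{h0} and
\eqref{h1} then separate completely in total variation, which is the definition used in that
paper.

\subsection{The generalized Gaussian benchmark}\label{sec:gg}

Let $F=G$ have density $f(x)\propto\exp(-|x|^\gamma/\gamma)$ for some $\gamma>0$, and let
$\eps_n=n^{-\beta}$. Two regimes are distinguished, with $\beta$, $s$ and $r$ fixed:
\begin{align*}
\text{dense:}&\quad 0<\beta<1/2, & \mu_n&=n^{s-1/2}, & 0&<s<1/2;\\
\text{sparse:}&\quad 1/2<\beta<1, & \mu_n&=(\gamma r\log n)^{1/\gamma}, & 0&<r<1.
\end{align*}
Writing $c=2^{1/(\gamma-1)}$ when $\gamma>1$, put
\begin{equation}\label{rho}
\rho^*_\gamma(\beta)=
\begin{cases}
2\beta-1, & \gamma\le 1,\\
\big(1-(1-\beta)^{1/\gamma}\big)^\gamma, & \gamma>1,\ \beta\ge 1-1/(2c),\\
(c-1)^{\gamma-1}(\beta-1/2), & \gamma>1,\ \beta<1-1/(2c).
\end{cases}
\end{equation}
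In the sparse regime, the total variation distance between \eqref{h0} and \eqref{h1} tends to
zero when $r<\rho^*_\gamma(\beta)$. This is due to \citet{Ing} for $\gamma=2$ and to \citet{DJ}
in general. In the dense regime the same happens when $\gamma\ge1/2$ and $s<\beta$
\citep[Prop.~1]{AW}. Accordingly, a test \emph{attains the detection boundary} in these settings
if it is asymptotically powerful whenever $r>\rho^*_\gamma(\beta)$, respectively $s>\beta$.

\subsection{The CUSUM sign test and earlier work}

Arrange the observations by decreasing absolute value, and let $S_k$ be the sum of the signs of
the first $k$. \citet{AW} proposed to reject $H_0^n$ when
\[
M=\max_{1\le k\le n} S_k/\sqrt{k}
\]
is large, as a distribution-free counterpart of the higher criticism of \citet{DJ}. They gave a
power criterion valid under (A1), their Proposition~2, and deduced their main result, that this
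test attains the detection boundary.\footnote{All references to that paper are to the arXiv
text. We have not compared it with the journal version.}

Their proof controls $M$ under the null by the limit theorem of \citet{DE}. Under the
alternative it uses one argument suited to the dense regime and another suited to the sparse
regime. The second starts from $M\ge (N^+-N^-)/\sqrt{N^++N^-}$, where $N^+$ and $N^-$ count the
observations above $x$ and below $-x$. It shows that $N^++N^-$ diverges and concentrates,
computes the variance of the numerator by conditioning, and expands the ratio in probability.
\citet{Hua} analyzes a two-sample version of the test along similar lines. We know of no
simpler treatment of the CUSUM sign test in the literature.

\subsection{A simpler argument: square roots of counts}

We start from the same two counts, and observe that when $N^+>N^-$,
\begin{equation}\label{key}
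\frac{N^+-N^-}{\sqrt{N^++N^-}}\ \ge\ \frac{N^+-N^-}{\sqrt{N^+}+\sqrt{N^-}}
\ =\ \sqrt{N^+}-\sqrt{N^-}.
\end{equation}
The random denominator has disappeared. Each square root has fluctuations of order at most one,
whether its count is typically zero or of order $n$. So the two terms can be handled separately,
their dependence is irrelevant, and one argument serves in every regime.

\medskip\noindent{\bf Main result.}
From \eqref{key} we obtain a finite-sample bound (Proposition~\ref{prp:finite}), which yields the
power criterion of \citet{AW} with its $\sqrt{\log\log n}$ rate (Proposition~\ref{prp:mix}) and
their optimality theorem (Proposition~\ref{prp:gg}). The only probabilistic tools are Markov's
inequality and its maximal version, due to Doob.

\medskip
What we contribute is the use of \eqref{key} in this problem; the other ingredients are known.
That square roots stabilize the variance of counts goes back to \citet{Bar} and \citet{Ans}, and
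differences of square roots of Poisson counts appear in the work of \citet{DK} on the higher
criticism for frequency tables. Our null bound is the usual blocking argument from the law of
the iterated logarithm, combined with the maximal inequality of \citet{Hoe}. In the generalized
Gaussian model we parameterize the threshold as \citet[Sec.~2.3.2]{AY} do for a known null
distribution; see also the variational formulas of \citet{CW}.

\subsection{Content}

Section~\ref{sec:perf} states the bounds and applies them to the generalized Gaussian model.
Section~\ref{sec:disc} comments on their scope and on a misprint in the original criterion.
Appendix~\ref{app:lower} reproves the dense lower bound quoted above, so that no claim here
rests on a result of \citet{AW}; it plays no part in the analysis of the test.
Appendix~\ref{app:perf} proves Propositions~\ref{prp:finite} and~\ref{prp:mix}.

\subsection{Notation}

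We write $\bar F=1-F$. For real sequences, $u_n\gg v_n$ means $u_n/v_n\to+\infty$, $u_n\sim v_n$
means $u_n/v_n\to1$, and $u_n\asymp v_n$ means that $u_n/v_n$ stays between two positive
constants. By convention $0/0=0$.

\section{Performance of the CUSUM sign test}\label{sec:perf}

\subsection{A fixed sample size}

The basic statement makes no reference to mixtures.

\begin{prp}\label{prp:finite}
Let $X_1,\dots,X_n$ be i.i.d.\ with a continuous distribution, and let $t>0$.
\begin{itemize}
\item[(a)] If the distribution is symmetric about zero, then for every $\theta>1$,
\[
\P(M\ge t)\le(1+\log_\theta n)\,e^{-t^2/(2\theta)}.
\]
\item[(b)] Let $x\ge0$ and $\Delta=\sqrt{n\P(X_1>x)}-\sqrt{n\P(X_1<-x)}$. If $\Delta>t$, then
\[
\P(M<t)\le 4/(\Delta-t)^2.
\]
\end{itemize}
\end{prp}

From now on the test is $\{M\ge t_n\}$, where $t_n=\sqrt{\kappa\log\log n}$ for any fixed
$\kappa>2$. (The original proof takes $\kappa=4$.)

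\subsection{Mixtures}

Let $a_n(x)=\bar G(x-\mu_n)$ and $b_n(x)=G(-x-\mu_n)$ be the probabilities that a shifted
observation falls above $x$ and below $-x$, and define
\begin{equation}\label{Lambda}
\Lambda_n(x)=\frac{\sqrt n\,\eps_n\,[a_n(x)-b_n(x)]}{\sqrt{\bar F(x)+\eps_n[a_n(x)+b_n(x)]}}.
\end{equation}

\begin{prp}\label{prp:mix}
Under {\rm(A1)}, each of the following conditions makes the CUSUM sign test asymptotically
powerful:
\begin{gather}
\sqrt n\,\eps_n\,[1/2-G(-\mu_n)]\gg\sqrt{\log\log n}; \label{c1}\\
\Lambda_n(x_n)\gg\sqrt{\log\log n}\quad\text{for some sequence }(x_n). \label{c2}
\end{gather}
\end{prp}

This is Proposition~2 of \citet{AW} in the form in which it is proved there. The printed
statement has $a_n-b_n$ in the denominator of \eqref{Lambda}, which is a misprint: that version
is false in general, and it is equivalent to \eqref{c2} when $F=G$ (Section~\ref{sec:sign}).

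\medskip\noindent\emph{Generalized Gaussian mixture model.}
We now deduce the optimality theorem.

\begin{prp}\label{prp:gg}
In the model of Section~\ref{sec:gg}, for every $\gamma>0$, the CUSUM sign test is
asymptotically powerful in the dense regime if $s>\beta$, and in the sparse regime if
$r>\rho^*_\gamma(\beta)$.
\end{prp}

\begin{proof}
In the dense regime the left side of \eqref{c1} is asymptotic to $f(0)\,n^{s-\beta}$, so
\eqref{c1} holds.

In the sparse regime, consider the continuous function
\[
\varphi(w)=(2\beta-1+2w)^{1/\gamma}-w^{1/\gamma},\qquad 0\le w\le1-\beta .
\]
The three lines of \eqref{rho} are the values of $\varphi(w)^\gamma$ at
\[
w=0,\qquad w=1-\beta,\qquad w=\frac{\beta-1/2}{c-1},
\]
respectively. For the third, note that $2\beta-1+2w=2cw=c^\gamma w$, and that $w<1-\beta$ is
equivalent to $\beta<1-1/(2c)$. Since $r>\rho_\gamma^*(\beta)$, continuity provides
$w\in(0,1-\beta)$ with $\varphi(w)<r^{1/\gamma}$, that is,
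\[
q:=(r^{1/\gamma}+w^{1/\gamma})^\gamma>2\beta-1+2w .
\]
Take $x_n=\mu_n+(\gamma w\log n)^{1/\gamma}=(\gamma q\log n)^{1/\gamma}$. By l'H\^opital's rule,
$\bar F(x)\sim x^{1-\gamma}f(x)$ as $x\to\infty$. Hence $a_n(x_n)=n^{-w+o(1)}$, while
$b_n(x_n)\le\bar F(x_n)=n^{-q+o(1)}=o(a_n(x_n))$ because $q>w$. So $\Lambda_n(x_n)$ is eventually
positive, and
\[
\frac1{\Lambda_n(x_n)^{2}}\sim\frac{\bar F(x_n)}{n\eps_n^2\,a_n(x_n)^2}+\frac1{n\eps_n\,a_n(x_n)}
=n^{2\beta-1+2w-q+o(1)}+n^{w-(1-\beta)+o(1)}.
\]
Both exponents have negative limits, so \eqref{c2} holds.
\end{proof}

The test therefore attains the detection boundary in the sparse regime for all $\gamma>0$, and
in the dense regime for $\gamma\ge1/2$. As in the original theorem, optimality is not claimed in
the dense regime for $\gamma<1/2$.

\section{Discussion}\label{sec:disc}

\subsection{Other models}

The constants in Proposition~\ref{prp:finite} are absolute, so Proposition~\ref{prp:mix} holds,
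with the same proof, when $F$ and $G$ vary with $n$. The sparse part of
Proposition~\ref{prp:gg} uses only (A1), $F=G$ and $\log\bar F(x)\sim-x^\gamma/\gamma$. It thus
also covers the wider class of tails mentioned in \citet[Sec.~5.1]{AW}.

\subsection{The sign in the denominator}\label{sec:sign}

Let $\Lambda_n'$ be defined as in \eqref{Lambda}, but with $a_n-b_n$ in the denominator. When
$F=G$ we have $0\le b_n\le a_n$ and $b_n\le\bar F$, so that
$\Lambda_n\le\Lambda_n'\le\sqrt3\,\Lambda_n$ and the sign does not matter.

In general it does. Let $F$ be uniform on $[-1,1]$, let $G$ be standard normal, and take
$\eps_n=n^{-2/3}$ and $\mu_n=n^{-1/4}$. Then $\bar F(1)=0$ and $a_n(1)-b_n(1)\asymp\mu_n$, so
\[
\Lambda_n'(1)\asymp\sqrt{n\eps_n\mu_n}=n^{1/24}\gg\sqrt{\log\log n}.
\]
Now compare \eqref{h1} with a sample of size $n$ from $(1-\eps_n)F+\eps_nG$. This law is
symmetric, so it gives $M$ its null distribution. By convexity, the Kullback--Leibler divergence
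between the two samples is at most $n\eps_n\mu_n^2/2=n^{-1/6}/2$. By Pinsker's inequality, the
laws of $M$ under \eqref{h0} and \eqref{h1} therefore merge in total variation, and no test
based on $M$ is asymptotically powerful.

\begin{thebibliography}{99}

\bibitem[Anscombe(1948)]{Ans}
Anscombe, F.~J. (1948). The transformation of Poisson, binomial and negative-binomial data.
\emph{Biometrika} 35, 246--254.

\bibitem[Arias-Castro and Wang(2013)]{AW}
Arias-Castro, E. and M.~Wang (2013). Distribution-free tests for sparse heterogeneous mixtures.
arXiv:1308.0346. Journal version: \emph{TEST} 26 (2017), 71--94.

\bibitem[Arias-Castro and Ying(2019)]{AY}
Arias-Castro, E. and A.~Ying (2019). Detection of sparse mixtures: higher criticism and scan
statistic. \emph{Electron. J. Stat.} 13, 208--230. arXiv:1802.08715.

\bibitem[Bartlett(1936)]{Bar}
Bartlett, M.~S. (1936). The square root transformation in analysis of variance.
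\emph{Suppl. J. Roy. Statist. Soc.} 3, 68--78.

\bibitem[Cai and Wu(2014)]{CW}
Cai, T.~T. and Y.~Wu (2014). Optimal detection of sparse mixtures against a given null
distribution. \emph{IEEE Trans. Inform. Theory} 60, 2217--2232.

\bibitem[Darling and Erd\H{o}s(1956)]{DE}
Darling, D.~A. and P.~Erd\H{o}s (1956). A limit theorem for the maximum of normalized sums of
independent random variables. \emph{Duke Math. J.} 23, 143--155.

\bibitem[Donoho and Jin(2004)]{DJ}
Donoho, D. and J.~Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures.
\emph{Ann. Statist.} 32, 962--994.

\bibitem[Donoho and Kipnis(2020)]{DK}
Donoho, D. and A.~Kipnis (2020). Higher criticism to compare two large frequency tables, with
sensitivity to possible rare and weak differences. arXiv:2007.01958.

\bibitem[Hoeffding(1963)]{Hoe}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables.
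\emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Huang(2020)]{Hua}
Huang, R. (2020). Detecting sparse heterogeneous mixtures in a two-sample problem.
arXiv:2011.13496.

\bibitem[Ingster(1997)]{Ing}
Ingster, Y.~I. (1997). Some problems of hypothesis testing leading to infinitely divisible
distributions. \emph{Math. Methods Statist.} 6, 47--69.

\end{thebibliography}

\appendix

\section{The lower bound in the dense regime}\label{app:lower}

Let $\gamma\ge1/2$ and $s<\beta<1/2$. Like \citet{AW}, we show that the hypotheses merge by the
second moment method. Write $\mu=\mu_n\to0$, $\ell(x)=(|x|^\gamma-|x-\mu|^\gamma)/\gamma$ and
$\chi=\int(e^{\ell}-1)^2f$. Under the null, the likelihood ratio $L$ of the sample satisfies
\[
(\E|L-1|)^2\le\E L^2-1=(1+\eps_n^2\chi)^n-1,
\]
so it is enough that $n\eps_n^2\chi\to0$. With constants depending only on $\gamma$, we have
$\ell(x)=O(\mu^\gamma)=O(\sqrt\mu)$ for $|x|\le2\mu$, and $\ell(x)=O(\mu|x|^{\gamma-1})$ for
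$|x|>2\mu$ by the mean value theorem. So for a suitable constant $C$,
\[
|\ell(x)|\le\frac{\mu\,\psi(x)}{\sqrt{\mu+|x|}}\le\psi(x),\qquad
\psi(x):=C(1+|x|)^{\gamma-1/2}.
\]
The function $\psi^2e^{2\psi}f$ is bounded and integrable, since $\psi(x)=o(|x|^\gamma)$ at
infinity. Using $|e^\ell-1|\le|\ell|e^{|\ell|}$,
\[
\chi\le\mu^2\int\frac{\psi(x)^2e^{2\psi(x)}f(x)}{\mu+|x|}\,{\rm d}x=O\big(\mu^2\log(1/\mu)\big).
\]
Hence $n\eps_n^2\chi=O(n^{2(s-\beta)}\log n)\to0$. \qed

\section{Performance bounds}\label{app:perf}

\subsection{Proof of Proposition~\ref{prp:finite}}

(a) By symmetry, the signs of the $X_i$ are independent, uniform, and independent of the
absolute values. So $(S_k)$ is a simple symmetric random walk. For $u>0$ and $1\le m\le n$,
Doob's inequality for the submartingale $e^{\lambda S_k}$, with $\lambda=u/m$, gives
\[
\P\Big(\max_{k\le m}S_k\ge u\Big)\le e^{-\lambda u}(\cosh\lambda)^m
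\le e^{-\lambda u+m\lambda^2/2}=e^{-u^2/(2m)}.
\]
Taking $u=t\theta^{j/2}$ and $m=\min(n,\lfloor\theta^{j+1}\rfloor)$, the probability that
$S_k\ge t\sqrt k$ for some $k\le n$ in $[\theta^j,\theta^{j+1})$ is at most
$e^{-t^2/(2\theta)}$. Sum over $j=0,\dots,\lfloor\log_\theta n\rfloor$.

\medskip\noindent
(b) Let $N^+=\#\{i:X_i>x\}$, $N^-=\#\{i:X_i<-x\}$ and $Z=\sqrt{N^+}-\sqrt{N^-}$. The observations
with $|X_i|>x$ come first in the ordering, so $S_{N^++N^-}=N^+-N^-$. By \eqref{key}, $M\ge Z$
whenever $Z>0$. In particular, $M<t$ implies $Z<t$.

If $B$ is binomial with mean $\nu>0$, then
\[
\E\big(\sqrt B-\sqrt\nu\big)^2=\E\frac{(B-\nu)^2}{(\sqrt B+\sqrt\nu)^2}\le\frac{\Var B}{\nu}\le1,
\]
and the left side vanishes if $\nu=0$. Applying this to $N^+$ and to $N^-$, the triangle
inequality in $L^2$ gives $\E(Z-\Delta)^2\le4$. By Markov's inequality,
$\P(Z<t)\le4/(\Delta-t)^2$. \qed

\subsection{Proof of Proposition~\ref{prp:mix}}

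Under the null, Proposition~\ref{prp:finite}(a) with $1<\theta<\kappa/2$ gives
$\P(M\ge t_n)=O\big((\log n)^{1-\kappa/(2\theta)}\big)\to0$.

Condition \eqref{c1} is the case $x_n=0$ of \eqref{c2}, because
$\Lambda_n(0)=\sqrt n\,\eps_n[1-2G(-\mu_n)]/\sqrt{1/2+\eps_n}$. So assume \eqref{c2}. We may take
$x_n\ge0$, since the numerator in \eqref{Lambda} is even in $x$ and the denominator is
nonincreasing. Under the alternative, the events $X_1>x_n$ and $X_1<-x_n$ have probabilities
\[
p^+=(1-\eps_n)\bar F(x_n)+\eps_na_n(x_n),\qquad p^-=(1-\eps_n)\bar F(x_n)+\eps_nb_n(x_n).
\]
Each of $\sqrt{p^+}$ and $\sqrt{p^-}$ is at most the denominator of $\Lambda_n(x_n)$, so for
large $n$,
\[
\Delta=\frac{\sqrt n\,(p^+-p^-)}{\sqrt{p^+}+\sqrt{p^-}}\ge\frac{\Lambda_n(x_n)}2\gg t_n .
\]
Proposition~\ref{prp:finite}(b) now gives $\P(M<t_n)\to0$. \qed

\end{document}
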